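\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\vol}{\mathrm{vol}}

\title{An elementary proof of rapid mixing for Gibbs sampling from
log-smooth strongly log-concave distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gibbs sampler explores a distribution on $\R^n$ by redrawing one random
coordinate at a time. Wadia proved that, from a warm start, it mixes in
$O^{\star}(\kappa^2n^{7.5})$ steps on log-smooth, strongly log-concave targets with
condition number $\kappa$. Ascolani, Lavenant, and Zanella obtained the sharp order
$\kappa n$ by means of triangular transport maps. We give a short proof of the sharper
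bound that needs no isoperimetry, transport maps, or regularization. It integrates a
pointwise inequality from coordinate descent one variable at a time, using H\"older's
inequality and the Pr\'ekopa--Leindler inequality on the real line. From an $M$-warm
start, $\kappa n\log\bigl(1+\frac{\log M}{2\gamma^2}\bigr)$ steps suffice for total
variation error $\gamma$.
\end{abstract}

\section{Introduction}

A standard way to sample from a density $\pi\propto e^{-f}$ on $\R^n$ is to run a
Markov chain that leaves $\pi$ invariant. The cost of doing so is governed by the
\emph{mixing time}, the number of steps after which the law of the chain is close to
$\pi$. Targets for which $f$ is smooth and strongly convex are a common benchmark, and
for them one seeks bounds that are polynomial in the dimension and the condition
number.

The chain considered here is the Gibbs sampler, or coordinate hit-and-run
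\cite{geman,gelfand}. Each step picks a coordinate uniformly at random and redraws it
from its conditional law given the others.

The classical route to a mixing time bound passes through conductance and isoperimetry
\cite{ls}. It is hard to follow for the Gibbs sampler, because Euclidean isoperimetry
says little about moves parallel to the axes. For uniform distributions on convex
bodies, the first polynomial bounds are due to Laddha and Vempala \cite{lv} and to
Narayanan and Srivastava \cite{ns}; see \cite{kv,fernandez} for recent progress. Wadia
\cite[Theorem 1.1]{wadia} extended the cube-tiling method of \cite{lv} to log-smooth,
strongly log-concave targets. That theorem states that, for a universal constant $C$,
\begin{equation}
C\kappa^2n^{7.5}\log^2 n
\left(\max\left\{1,\sqrt{\tfrac1n\log\tfrac{2M}{\gamma}}\right\}\right)^2
\log\frac{2M}{\gamma}
\label{eq:wadia}
\end{equation}
steps of the lazy sampler bring an $M$-warm start within total variation distance
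$\gamma$ of $\pi$. (The factor $\log^2n$ presupposes $n\geq2$, which we assume
throughout.) Goyal, Deligiannidis, and Kantas \cite{gdk} later bounded the conductance
for smooth targets that satisfy a Poincar\'e or log-Sobolev inequality.

We give an elementary proof of the following stronger form of Wadia's theorem.

\begin{theorem}\label{thm:main}
Let $\pi\propto e^{-f}$ be a probability density on $\R^n$, where $f$ is
$\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, and put $\kappa=L/\mu$. Let
$\pi^k$ be the law of the Gibbs sampler after $k$ steps, and suppose that $\pi^0$ is
$M$-warm with respect to $\pi$. For every $\gamma\in(0,1/2)$, we have
$d_{TV}(\pi^k,\pi)\leq\gamma$ whenever
\begin{equation}
k\geq\kappa n\log\left(1+\frac{\log M}{2\gamma^2}\right).
\label{eq:main}
\end{equation}
For the lazy sampler, twice as many steps suffice.
\end{theorem}

Since $M\geq1$, the argument of the logarithm in \eqref{eq:main} is at most
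$(2M/\gamma)^2$. After doubling and rounding up, the number of steps is therefore at
most $5\kappa n\log(2M/\gamma)$. This is smaller than \eqref{eq:wadia} with $C=1$, for
all values of the parameters.

The theorem follows quickly from one lemma, which says that a step of the sampler
improves exponential moments. Write $\Pi$ for the measure with density $\pi$, and
$Pg(x)$ for the expected value of $g$ after one step from $x$.

\begin{lemma}\label{lem:key}
Let $\pi$ be as in Theorem~\ref{thm:main}, and let $\theta=1-\frac1{\kappa n}$. For
every bounded Borel function $g$ on $\R^n$,
\[
\int e^{g}\,d\Pi\leq1\quad\Longrightarrow\quad\int e^{Pg/\theta}\,d\Pi\leq1.
\]
\end{lemma}

The closest earlier work is that of Ascolani, Lavenant, and Zanella \cite{alz}, which
is also the simplest earlier route to \eqref{eq:wadia} that we know. They showed that
each step contracts the Kullback--Leibler divergence to $\Pi$ by the factor $\theta$.
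Lemma~\ref{lem:key} is the dual form of that statement, so the rate in
Theorem~\ref{thm:main} is theirs. Our contribution is the proof. Their argument
transports the law of the chain to $\Pi$ by the Knothe--Rosenblatt map, and estimates
potential energy and entropy along one-coordinate interpolations of this map. We keep
the pointwise inequality behind their potential energy estimate
(Fact~\ref{fact:pointwise}), which comes from the analysis of randomized coordinate
descent \cite{nesterov,rt}. We replace the rest by the observation that an inequality
of this shape survives integration in any one variable.

Several other ideas used below have precedents. Integrating out one variable at a time
is the textbook proof of the Pr\'ekopa--Leindler inequality in $\R^n$ \cite{gardner},
and Bobkov and Ledoux \cite{bl} used that inequality to obtain functional inequalities
for strongly log-concave measures. Our Lemma~\ref{lem:integrate} belongs to the family
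of forward-reverse Brascamp--Lieb inequalities \cite{lccv,cl}, although we need none of
their theory. The duality between entropy inequalities and integral inequalities is
developed in \cite{cce} and applied to Markov chains in \cite{cms,cs}.

After fixing notation, we deduce Theorem~\ref{thm:main} from Lemma~\ref{lem:key} in
Section~\ref{sec:mixing}, prove the lemma in Section~\ref{sec:moments}, and compare the
argument with its predecessors in Section~\ref{sec:discussion}.

\section{Preliminaries}

All sets and functions are Borel. We write $e_1,\dots,e_n$ for the coordinate vectors
and $\vol$ for Lebesgue measure. Integrals with no measure indicated are Lebesgue
integrals over the whole space. The assumptions on $f$ enter only through the bounds
\begin{equation}
\frac{\mu}{2}\|y-x\|^2\leq f(y)-f(x)-\langle\nabla f(x),y-x\rangle
\leq\frac L2\|y-x\|^2,\qquad x,y\in\R^n.
\label{eq:f}
\end{equation}
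The lower bound at $x=0$ shows that $\pi(y)$ is at most a constant multiple of
$e^{-\mu\|y\|^2/4}$.

Let $I_i$ denote integration in the $i$th variable:
\[
I_ih(x)=\int_{\R}h(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_n)\,da.
\]
We regard $I_ih$ as a function on $\R^n$ that does not depend on $x_i$. The Gibbs
sampler is the Markov chain whose transition operator acts on bounded functions by
\[
P=\frac1n\sum_{i=1}^nP_i,\qquad P_ig=\frac{I_i(g\pi)}{I_i\pi}.
\]
Thus $\int g\,d\pi^k=\int P^kg\,d\pi^0$. The \emph{lazy} sampler has transition
operator $(\mathrm{Id}+P)/2$. The function $P_ig$ is the conditional expectation of $g$
under $\Pi$ given all coordinates but the $i$th. It is defined everywhere, is bounded,
and does not depend on $x_i$. By Jensen's inequality,
\begin{equation}
\int e^{P_ig}\,d\Pi\leq\int P_i(e^g)\,d\Pi=\int e^g\,d\Pi.
\label{eq:jensen}
\end{equation}

The initial law is \emph{$M$-warm} if $\pi^0(A)\leq M\,\Pi(A)$ for all $A$. The total
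variation distance is $d_{TV}(\pi^k,\pi)=\sup_A\,(\pi^k(A)-\Pi(A))$; no absolute value
is needed, since $A$ may be replaced by its complement.

Besides the inequalities of Jensen and H\"older, we use two textbook facts. The first
is Hoeffding's lemma \cite{hoeffding} for an indicator:
\begin{equation}
\int e^{\lambda(\mathbf 1_A-\Pi(A))}\,d\Pi\leq e^{\lambda^2/8},\qquad\lambda\in\R.
\label{eq:hoeffding}
\end{equation}
The second is the one-dimensional Pr\'ekopa--Leindler inequality
\cite{prekopa,leindler}. We recall its standard proof \cite{gardner} to show how little
it involves.

\begin{theorem}\label{thm:pl}
Let $t\in(0,1)$, and let $Q,V,W:\R\to(0,\infty)$ satisfy
$Q(a)^{1-t}V(b)^t\leq W((1-t)a+tb)$ for all $a,b\in\R$. Then
$\left(\int Q\right)^{1-t}\left(\int V\right)^t\leq\int W$.
\end{theorem}

\begin{proof}
By truncation, monotone convergence, and scaling, we may assume $\sup Q=\sup V=1$. For
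nonempty compact $A,B\subset\R$, the sum $A+B$ contains $A+\min B$ and $\max A+B$,
which share only one point, so $\vol(A+B)\geq\vol(A)+\vol(B)$. For $s\in(0,1)$, the set
$\{W>s\}$ contains $(1-t)\{Q>s\}+t\{V>s\}$, and both summands are nonempty. By inner
regularity, $\vol\{W>s\}\geq(1-t)\vol\{Q>s\}+t\,\vol\{V>s\}$. Integrate over
$s\in(0,1)$ and apply the arithmetic-geometric mean inequality.
\end{proof}

\section{Bounding the mixing time}\label{sec:mixing}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\G$ be the set of bounded functions $g$ with $\int e^g\,d\Pi\leq1$. If $g\in\G$,
then $\theta^{-k}P^kg\in\G$, by $k$ applications of Lemma~\ref{lem:key}. Jensen's
inequality and the warm start give
\[
\exp\left(\theta^{-k}\int g\,d\pi^k\right)
=\exp\left(\int\theta^{-k}P^kg\,d\pi^0\right)
\leq\int e^{\theta^{-k}P^kg}\,d\pi^0\leq M.
\]
For any set $A$, the function $g=4\gamma(\mathbf 1_A-\Pi(A))-2\gamma^2$ lies in $\G$ by
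\eqref{eq:hoeffding}. Hence
\[
4\gamma\left(\pi^k(A)-\Pi(A)\right)\leq2\gamma^2+\theta^k\log M.
\]
Since $\theta^k\leq e^{-k/(\kappa n)}$, condition \eqref{eq:main} implies
$\theta^k\log M\leq2\gamma^2$, and so $\pi^k(A)-\Pi(A)\leq\gamma$.

For the lazy sampler, put $\bar P=(\mathrm{Id}+P)/2$ and
$\bar\theta=(1+\theta)/2=1-\frac1{2\kappa n}$. The set $\G$ is convex, so for $g\in\G$,
\[
\frac{\bar Pg}{\bar\theta}
=\frac1{1+\theta}\,g+\frac{\theta}{1+\theta}\,\frac{Pg}{\theta}\in\G.
\]
The argument above now applies with $\bar P$ and $\bar\theta$ in place of $P$ and
$\theta$.
\end{proof}

\section{Exponential moments}\label{sec:moments}

The proof of Lemma~\ref{lem:key} has two ingredients: a pointwise inequality for $\pi$,
and a rule for integrating it. Given $t\in(0,1)$ and $x,y\in\R^n$, let
\[
z^{(i)}=x+t(y_i-x_i)e_i,\qquad i=1,\dots,n.
\]
This is the point reached from $x$ by moving only the $i$th coordinate a fraction $t$
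of the way to $y$.

\subsection{A pointwise inequality}

\begin{fact}\label{fact:pointwise}
If $0<t<1/\kappa$, then $\pi(x)^{n-t}\,\pi(y)^t\leq\prod_{i=1}^n\pi(z^{(i)})$ for all
$x,y\in\R^n$.
\end{fact}

\begin{proof}
Sum the upper bound in \eqref{eq:f} over the pairs $(x,z^{(i)})$, then use $Lt\leq\mu$
and the lower bound:
\[
\sum_{i=1}^nf(z^{(i)})
\leq nf(x)+t\left(\langle\nabla f(x),y-x\rangle+\frac{Lt}{2}\|y-x\|^2\right)
\leq(n-t)f(x)+tf(y).
\]
Now negate and exponentiate. The normalizing constant of $\pi$ appears to the same
power on both sides.
\end{proof}

\subsection{Integrating one coordinate at a time}

\begin{lemma}\label{lem:integrate}
Let $t\in(0,1)$. Let $u,v,w_1,\dots,w_n$ be positive functions on $\R^n$, each at most
a constant multiple of $e^{-c\|x\|^2}$ for some $c>0$. If
\begin{equation}
u(x)^{n-t}\,v(y)^t\leq\prod_{i=1}^nw_i(z^{(i)})\qquad\text{for all }x,y\in\R^n,
\label{eq:shape}
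\end{equation}
then $\left(\int u\right)^{n-t}\left(\int v\right)^t\leq\prod_{i=1}^n\int w_i$.
\end{lemma}

\begin{proof}
We show that \eqref{eq:shape} is preserved when $I_j$ is applied to all $n+2$
functions. Applying $I_1,\dots,I_n$ in turn then replaces each function by its
integral, which proves the lemma. The Gaussian bound serves only to keep all these
partial integrals finite.

Fix every coordinate of $x$ and $y$ except $a=x_j$ and $b=y_j$. The $j$th coordinate of
$z^{(i)}$ is $(1-t)a+tb$ if $i=j$, and is $a$ otherwise. The remaining coordinates of
$z^{(i)}$ do not depend on $a$ or $b$. Let $U,V,W_i$ be the restrictions of $u,v,w_i$
to the lines in direction $e_j$ through $x,y,z^{(i)}$ respectively, viewed as functions
of the $j$th coordinate. Then \eqref{eq:shape} reads
\[
U(a)^{n-t}\,V(b)^t\leq W_j\big((1-t)a+tb\big)\prod_{i\neq j}W_i(a),\qquad a,b\in\R.
\]
Define $Q>0$ by $U^{n-t}=Q^{1-t}\prod_{i\neq j}W_i$, so that
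$Q(a)^{1-t}V(b)^t\leq W_j((1-t)a+tb)$. We obtain
\[
\left(\int U\right)^{n-t}\left(\int V\right)^t
\leq\left(\int Q\right)^{1-t}\left(\int V\right)^t\prod_{i\neq j}\int W_i
\leq\prod_{i=1}^n\int W_i.
\]
The first step is H\"older's inequality, which applies because $(1-t)+(n-1)=n-t$. The
second is Theorem~\ref{thm:pl}. Since $\int U=I_ju(x)$, $\int V=I_jv(y)$, and
$\int W_i=I_jw_i(z^{(i)})$, this is \eqref{eq:shape} for the integrated functions.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Fix $0<t<1/\kappa$. Because $P_ig$ does not depend on the $i$th coordinate,
$P_ig(z^{(i)})=P_ig(x)$, and therefore
\[
e^{nPg(x)}=\prod_{i=1}^ne^{P_ig(z^{(i)})}.
\]
Multiplying Fact~\ref{fact:pointwise} by this identity gives \eqref{eq:shape} for
\[
u=e^{\frac{n}{n-t}Pg}\,\pi,\qquad v=\pi,\qquad w_i=e^{P_ig}\,\pi.
\]
These functions are positive and at most a constant multiple of $\pi$, so
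Lemma~\ref{lem:integrate} applies. With \eqref{eq:jensen}, it yields
\[
\left(\int e^{\frac n{n-t}Pg}\,d\Pi\right)^{n-t}
\leq\prod_{i=1}^n\int e^{P_ig}\,d\Pi\leq1.
\]
As $t\uparrow1/\kappa$ we have $\frac n{n-t}\to\frac1\theta$, and bounded convergence
completes the proof.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof of \eqref{eq:wadia} in \cite{wadia} combines concentration of measure, an
isoperimetric inequality on the cube, a tiling argument, Euclidean isoperimetry for
log-concave measures, and the Lov\'asz--Simonovits theorem. None of these appears
above, and no other high-dimensional theorem is quoted in their place.

Our proof is related to that of \cite{alz} as the inductive proof of the
Pr\'ekopa--Leindler inequality is related to its proof by transport. In the transport
argument, $y$ is the image of $x$ under a map. One has to construct this map, justify
changing variables under its one-coordinate interpolations, control the resulting
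entropies, and compare the interpolated laws with the Gibbs updates through a
variational principle. In Lemma~\ref{lem:integrate}, $x$ and $y$ are free variables,
and these steps do not arise. No function other than $f$ is differentiated, so
indicators can be used directly as test functions.

The entropy contraction itself is not lost. The Donsker--Varadhan formula states that
$\mathrm{KL}(\rho\,\|\,\Pi)=\sup_{g\in\G}\int g\,d\rho$ for every probability measure
$\rho$. If $\rho P$ is the law after one step from $\rho$, then Lemma~\ref{lem:key}
gives
\[
\mathrm{KL}(\rho P\,\|\,\Pi)
=\theta\sup_{g\in\G}\int\frac{Pg}{\theta}\,d\rho
\leq\theta\,\mathrm{KL}(\rho\,\|\,\Pi),
\]
which is the contraction of \cite{alz} for single-coordinate updates. As in that work,
$L$ need only bound the smoothness of $f$ along the axes, since
Fact~\ref{fact:pointwise} uses the upper bound in \eqref{eq:f} only in those
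directions.

Fact~\ref{fact:pointwise} does require both bounds in \eqref{eq:f}. For the uniform
distribution on a convex body, the points $z^{(i)}$ may leave the body, so the argument
does not recover the results of \cite{lv,ns,kv}. It would be interesting to find an
equally short proof in that setting.

\end{document}
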